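\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\LL}{\mathfrak{L}}

\title{Sample-and-hold stabilizability in Hilbert spaces\\ with random observation mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stabilizable linear system on a Hilbert space may fail to be stabilizable by sample-and-hold feedback at every sampling period. We study what can be recovered by observing at random times, for bounded control operators. First, for an arbitrary $C_0$-semigroup, the usual stabilizability is equivalent to mean-square exponential stabilizability by a constant feedback law held between the points of a Poisson process of sufficiently large rate. Here both the decay and the boundedness of the law refer to the graph norm of the generator. The admissible rates are characterized by one operator inequality, and they form a half-line. Second, for dissipative systems, linear or not, we sample and hold the usual damping feedback without modifying it. We determine exactly which renewal processes make the squared speed a supermartingale for all systems with a given bound on the gain. The sparsest one is the Poisson process whose rate equals that bound. Above this rate, sampled damping stabilizes every stabilizable linear dissipative system, for data in the domain of the generator. For conservative systems and Poisson times, it loses exactly one derivative. In contrast, for the Schr\"odinger equation on the line, any positive lower bound on the time between observations makes sampled damping unstable. Applications to damped wave equations are given.
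\end{abstract}

{\bf Keywords.} stabilizability, random observation mode, sample-and-hold, Poisson process, damped wave equation

\vskip 5pt
{\bf AMS subject classifications.} 93D15, 93C57, 93C25, 93E15

\section{Introduction}

\subsection{Notation}
All Hilbert spaces are separable, and they are complex unless stated otherwise. Subscripts on norms are omitted when the space is clear. The space of bounded linear operators from $Y$ to $U$ is $\mathcal{L}(Y;U)$, and $\mathcal L(Y):=\mathcal L(Y;Y)$. For a generator $A$ on $Y$, we write $Y_1$ for $D(A)$ with the graph norm. Expectation is denoted by $\E$, and $\hat f$ is the unitary Fourier transform of $f$. The constants $C,c>0$ may change from line to line and never depend on initial data.

\subsection{Observation modes and feedback laws}
Let $A$ generate a $C_0$-semigroup $\{S(t)\}_{t\ge0}$ on $Y$, with growth bound $\omega_0$, and let $B\in\mathcal{L}(U;Y)$. The control system is
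\begin{equation}\label{sys}
y'(t)=Ay(t)+Bu(t),\quad t>0,\qquad y(0)=y_0 .
\end{equation}
In the terminology of Liu, Wang and Yu \cite{LWY}, it is \textbf{(CC)}-stabilizable if $A+BF$ generates an exponentially stable semigroup for some $F\in\mathcal{L}(Y;U)$. By \cite[Theorem 1]{TWX}, this holds if and only if, for some $T>0$, $C\ge0$ and $\delta\in(0,1)$,
\begin{equation}\label{wobs}
\|S(T)^*\varphi\|^2\le C\int_0^T\|B^*S(t)^*\varphi\|^2dt+\delta\|\varphi\|^2\quad\text{for all }\varphi\in Y.
\end{equation}

A \emph{clock} is a sequence $0=t_0<t_1<\cdots$ that tends to infinity. It is a \emph{renewal clock} with law $\mu$ if the gaps $t_{k+1}-t_k$ are independent and have law $\mu$. It is a \emph{Poisson clock} of rate $\lambda>0$ if, moreover, $d\mu=\lambda e^{-\lambda t}dt$. We use controls that are held between observations:
\begin{equation}\label{hold}
u(t)=u_k\quad\text{for }t\in[t_k,t_{k+1}).
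\end{equation}
For such a control and $y_0\in Y_1$, the solution is continuous with values in $Y_1$. We write $y'$ for its right derivative.

\begin{definition}\label{def}
The system \eqref{sys} is \textbf{(RC)}$_\lambda$-stabilizable (random observation mode of rate $\lambda$, constant feedback law) if there are $G\in\mathcal{L}(Y_1;U)$ and $C,\alpha>0$ with the following property. On a Poisson clock of rate $\lambda$, for all $(y_0,u_0)\in Y_1\times U$, the choice $u_k=Gy(t_k)$, $k\geq1$, gives
\begin{equation}\label{ms}
\E\big(\|y(t)\|_{Y_1}^2+\|u(t)\|^2\big)\le Ce^{-\alpha t}\big(\|y_0\|_{Y_1}^2+\|u_0\|^2\big),\quad t\ge0 .
\end{equation}
\end{definition}

Here $u_0$ is the value stored in the actuator before the first observation. The graph norm is the natural one, because a held input moves the state inside $D(A)$.

For dissipative systems there is also a canonical bounded law, the damping $u=-B^*y$. More generally, regard $Y$ and $U$ as real Hilbert spaces. Let $A$ be m-dissipative, possibly nonlinear and multivalued, and let $g:U\to U$ be the gradient of a convex function. The corresponding \emph{sampled damping} is
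\begin{equation}\label{damp}
y'(t)\in Ay(t)+Bu(t),\qquad u(t)=-g(B^*y(t_k))\ \text{ for }t\in[t_k,t_{k+1}),\ k\ge0 .
\end{equation}
If $g$ is $\ell$-Lipschitz, we call $\ell\|B\|^2$ the \emph{gain}.

\begin{definition}
For $\lambda>0$, let $\mathcal{D}_\lambda$ be the set of probability laws on $(0,\infty)$ that have a density $f$ for which $t\mapsto e^{\lambda t}f(t)$ is nonincreasing.
\end{definition}

\subsection{Motivation and aim}
Liu, Wang and Yu \cite{LWY} characterized stabilizability by a constant law on a periodic clock. They found that it is strictly stronger than \textbf{(CC)}-stabilizability: the equation
\begin{equation}\label{schr}
i\partial_ty+\partial_x^2y=u\quad\text{in }\R\times(0,\infty),\qquad Y=U=L^2(\R),
\end{equation}
fails at every period, although the control acts everywhere. They recovered the equivalence by giving up the hold. Between two observations, their controller reproduces the input of the infinite-dimensional continuous closed loop.

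Our aim is to keep the hold and the constant law, and to change the clock. There are two questions. Can every stabilizable system be stabilized in this way, with a clock that does not look at the state? And for waves and other dissipative systems, which clocks allow the usual damping to be sampled as it is?

\subsection{Main results}
The first two theorems concern arbitrary systems \eqref{sys}.

\begin{theorem}\label{T1}
Let $\lambda>0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The system \eqref{sys} is \textbf{(RC)}$_\lambda$-stabilizable.
\item[(ii)] There are $F\in\mathcal{L}(Y;U)$ and a self-adjoint $P\ge0$ in $\mathcal{L}(Y)$ such that
\begin{equation}\label{ric}
2\re\langle P(A+BF)z,z\rangle+\lambda^{-1}\langle PBFz,BFz\rangle\le-\|z\|^2\quad\text{for all }z\in D(A).
\end{equation}
\end{enumerate}
If (ii) holds, then for every sufficiently small $\gamma>0$ one can take
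\begin{equation}\label{G}
G=(\gamma I+B^*PB)^{-1}(\gamma F-B^*PA).
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
The system \eqref{sys} is \textbf{(RC)}$_\lambda$-stabilizable for some $\lambda>0$ if and only if it is \textbf{(CC)}-stabilizable, that is, if and only if \eqref{wobs} holds. In that case, the set of such $\lambda$ is a half-line $(\lambda_c,\infty)$ with $\lambda_c\ge\max\{2\omega_0,0\}$. Equality holds if $B$ is onto. If $S(\cdot)$ is a contraction semigroup, then $\lambda_c=0$.
\end{theorem}

The next theorem identifies the renewal clocks that preserve dissipativity.

\begin{theorem}\label{T3}
Let $\kappa>0$, and consider a renewal clock with law $\mu$.
\begin{enumerate}
\item[(i)] Suppose that $\mu\in\mathcal{D}_\lambda$ with $\lambda\ge\kappa$. Let $A$ be m-dissipative, and let $g$ be the $\ell$-Lipschitz gradient of a convex function, with $\ell>0$ and $\ell\|B\|^2\le\kappa$. Then, for every $y_0\in D(A)$, the solution of \eqref{damp} is such that $(\|y'(t_k)\|^2)_{k\ge0}$ is a supermartingale, $\sup_{t\geq0}\|y'(t)\|<\infty$ almost surely, and
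\begin{equation}\label{err}
\lambda(\lambda-\kappa)\,\E\int_0^\infty\|u(t)+g(B^*y(t))\|^2dt\le \ell\|y'(0)\|^2 .
\end{equation}
\item[(ii)] Conversely, suppose that $\E\|y'(t_1)\|^2\le\|y'(0)\|^2$ whenever $A$ is linear and skew-adjoint, $g=I$, $\|B\|^2\le\kappa$ and $y_0\in D(A)$. Then $\mu\in\mathcal{D}_\kappa$.
\end{enumerate}
\end{theorem}

For linear systems we obtain decay, and its sharp form.

\begin{theorem}\label{T4}
Let $S(\cdot)$ be a contraction semigroup and let $\lambda>\|B\|^2$. Let $y$ solve \eqref{damp} with $g=I$ and $y_0\in Y_1$.
\begin{enumerate}
\item[(i)] If \eqref{sys} is \textbf{(CC)}-stabilizable and the clock is a renewal clock with law in $\mathcal{D}_\lambda$, then $y(t)\to0$ in $Y$ almost surely, and
\begin{equation}\label{cost}
\E\int_0^\infty\big(\|y(t)\|^2+\|u(t)\|^2\big)dt\le C\|y_0\|_{Y_1}^2 .
\end{equation}
\item[(ii)] On the Poisson clock of rate $\lambda$, \eqref{cost} holds under the weaker assumption that, for some $M>0$,
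\begin{equation}\label{H}
\|\varphi\|\le M(1+|s|)\|(is-A)\varphi\|+M\|B^*\varphi\|\quad\text{for all }s\in\R,\ \varphi\in D(A).
\end{equation}
In this case $y(t)\to0$ in $Y_1$, almost surely and in mean square. If in addition $A$ is skew-adjoint, then
\begin{equation}\label{two}
c\|y_0\|_{Y_1}^2\le\E\int_0^\infty\|y(t)\|^2dt\le C\|y_0\|_{Y_1}^2 .
\end{equation}
\item[(iii)] Let $A$ be skew-adjoint and let \eqref{sys} be \textbf{(CC)}-stabilizable. Suppose that $K:=BB^*$ preserves $Y_1$, and that $K|A|-|A|K$ extends to an element of $\mathcal L(Y)$ that preserves $Y_1$. Then, on every Poisson clock of sufficiently large rate,
\begin{equation}\label{rate}
\E\|y(t)\|^2\le Ct^{-1}\|y_0\|_{Y_1}^2,\quad t>0 .
\end{equation}
If $A$ is unbounded, $t^{-1}$ cannot be replaced by a function that is integrable at infinity.
\end{enumerate}
\end{theorem}

The last theorem shows, on the example of \cite{LWY}, why the main features of these results are needed.

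\begin{theorem}\label{T5}
Consider the equation \eqref{schr}.
\begin{enumerate}
\item[(i)] On any deterministic clock, with $u_k=Gy(t_k)$ for $k\ge0$ and any $G\in\mathcal{L}(Y_1;U)$, each map $y_0\mapsto y(t_n)$ has norm at least $1$ on $Y_1$.
\item[(ii)] No law $G\in\mathcal{L}(Y;U)$ achieves \eqref{ms}, whatever the rate.
\item[(iii)] Take the sampled damping $u_k=-i\kappa y(t_k)$, of gain $\kappa>0$, and let $\tau_*>0$. There are $c>0$ and a nonzero Schwartz function $y_0$ such that, for every clock whose gaps are all at least $\tau_*$,
\[
\|y(t_n)\|\ge e^{cn}\|y_0\|\quad\text{for all }n .
\]
\item[(iv)] For the same damping on a Poisson clock of rate $\lambda\le\kappa$, the left side of \eqref{cost} is infinite for every $y_0\ne0$.
\end{enumerate}
\end{theorem}

\begin{remark}
We add some comments on these statements.
\begin{enumerate}
\item[(a1)] By Theorem \ref{T2}, a Poisson clock has no pathological rates above $\lambda_c$. Periodic clocks have arbitrarily large exceptional periods separating good ones already for the harmonic oscillator \cite[Section 4.2]{LWY}. By Theorem \ref{T5}(i)--(ii), neither the randomness nor the graph norm can be dropped from Theorem \ref{T2}.
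\item[(a2)] A law in $\mathcal{D}_\kappa$ satisfies $\mu((t,\infty))\le e^{-\kappa t}$; see \eqref{tail}. So the Poisson clock of rate $\kappa$ is the sparsest clock allowed by Theorem \ref{T3}. Truncated exponential laws are also allowed, hence the gaps may be bounded above. The converse in Theorem \ref{T3} concerns the supermartingale property, and we do not claim that it describes all stabilizing clocks.
\item[(a3)] Theorem \ref{T5}(iii) holds for each clock separately. It therefore covers periodic, random and event-triggered sampling with a positive dwell time. Thus periodic sampling of this damping is unstable however fast it is, whereas Poisson sampling has finite cost exactly when $\lambda>\kappa$.
\item[(a4)] All almost sure statements are for a fixed initial datum. Unbounded control operators are not covered.
\end{enumerate}
\end{remark}

\subsection{Related work}
\begin{itemize}
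\item The closest work is \cite{LWY}. For periodic clocks, fast sampling preserves exponential stability when $B$ is bounded and the feedback is compact \cite{LRT}. Sample-and-hold can destroy stability without compactness \cite{RT}. Polynomial stability under periodic sampling is treated in \cite{Wak} for single-input Riesz-spectral systems. The damping of a wave on an open set is not compact, so these positive results do not apply to it.
\item Event-triggered feedback stabilizes waves and other infinite-dimensional systems \cite{KBT,BBELL}. There the sampling times depend on the solution, which is monitored continuously. Our clocks are independent of the solution, and so is the number of observations per unit time.
\item Random sampling of finite-dimensional systems has a long history; see \cite{KT,AHS} and the survey \cite{TCL}. That Poisson sampling avoids aliasing goes back to Shapiro and Silverman \cite{SS}. Inequality \eqref{ric} has the form familiar from systems with control-dependent noise \cite{Hau}. We are not aware of earlier versions of Theorems \ref{T1}--\ref{T4} for infinite-dimensional systems.
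\item Anantharaman and L\'eautaud \cite{AL} derived polynomial decay of continuously damped waves from observability of the Schr\"odinger equation. Their result suggested condition \eqref{H} and its use in Section \ref{S4}.
\end{itemize}

\subsection{Organization of this paper}
Section \ref{S2} collects the tools. The five theorems are proved in Section \ref{S3}. Section \ref{S4} treats Schr\"odinger and wave equations, including saturated damping.

\section{Preliminary}\label{S2}

We use Datko's theorem \cite{Dat}: a $C_0$-semigroup on a Hilbert space is exponentially stable if and only if all of its orbits are square integrable on $(0,\infty)$.

Let $\mathcal{S}(\cdot)$ be a $C_0$-semigroup on a Hilbert space $X$, with generator $\mathcal{A}_0$, and let $J\in\mathcal{L}(X)$. On a Poisson clock of rate $\lambda$, let $x(\cdot)$ start from $x_0$, follow $\mathcal S$ between the points of the clock, and jump according to $x(t_k)=Jx(t_k-)$ for $k\ge1$. This is a right-continuous Markov process. Let $N(t)$ be the number of jumps in $(0,t]$, and let $(\mathcal F_t)$ be the filtration of $N$. The next lemma records standard facts in the form that we need.

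\begin{lemma}\label{L1}
\begin{enumerate}
\item[(i)] We have $\sup_{s\le t}\|x(s)\|\le C(t)^{N(t)+1}\|x_0\|$. In particular, $\E\sup_{s\le t}\|x(s)\|^2\le C'(t)\|x_0\|^2$.
\item[(ii)] Let $V$ and $W$ be continuous real quadratic forms such that
\[
V(\mathcal{S}(t)x)-V(x)\le\int_0^tW(\mathcal{S}(r)x)dr\quad\text{for all }x\in X,\ t\geq0 .
\]
Put $\LL V:=W+\lambda(V\circ J-V)$. Then $V(x(t))-\int_0^t\LL V(x(r))dr$ is a supermartingale.
\item[(iii)] Let $\mathcal{T}(\cdot)$ be the semigroup generated by $\mathcal{A}_0+\lambda(J-I)$. Then $\E x(t)=\mathcal{T}(t)x_0$. For every bounded operator $Q$ from $X$ to a Hilbert space,
\begin{equation}\label{ito}
\E\|Qx(t)\|^2=\|Q\mathcal{T}(t)x_0\|^2+\lambda\int_0^t\E\|Q\mathcal{T}(t-s)(J-I)x(s)\|^2ds .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (i) is immediate, and $N(t)$ has all exponential moments. Along each path,
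\[
V(x(t))-V(x(s))\le\int_s^tW(x(r))dr+\int_{(s,t]}(V\circ J-V)(x(r-))\,dN(r).
\]
Since $N(t)-\lambda t$ is a martingale, (ii) follows. Duhamel's formula, applied between consecutive jumps, gives
\[
x(t)=\mathcal{T}(t)x_0+\int_{(0,t]}\mathcal{T}(t-s)(J-I)x(s-)\,(dN(s)-\lambda\,ds).
\]
For fixed $t$, the integrand is predictable, and it is square integrable by (i). The It\^o isometry gives (iii).
\end{proof}

Except in one step, we apply the lemma with
\[
X:=Y_1\times U,\qquad \mathcal{S}(t)(y,u):=\Big(S(t)y+\int_0^tS(r)Bu\,dr,\ u\Big).
\]
Define $\pi\in\mathcal{L}(X;Y)$ by $\pi(y,u):=Ay+Bu$. Since $A\int_0^tS(r)Bu\,dr=(S(t)-I)Bu$, the family $\mathcal S$ is a $C_0$-semigroup on $X$, and
\begin{equation}\label{inter}
\pi\mathcal{S}(t)=S(t)\pi .
\end{equation}
Its generator is $\mathcal{A}_0x=(\pi x,0)$, with domain $\{x:\pi x\in Y_1\}$. A feedback law $G$ corresponds to the jump $J(y,u)=(y,Gy)$.

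The following fact is well known.

\begin{lemma}\label{L2}
If $S(\cdot)$ is a contraction semigroup and \eqref{sys} is \textbf{(CC)}-stabilizable, then $A-\varepsilon BB^*$ generates an exponentially stable semigroup for each $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $p'=(A^*-\varepsilon BB^*)p$. The energy inequality gives $B^*p\in L^2(0,\infty;U)$. If $F$ is stabilizing, then $p'=(A+BF)^*p-(F^*+\varepsilon B)B^*p$, so $p\in L^2(0,\infty;Y)$. Apply Datko's theorem and take adjoints.
\end{proof}

\section{Proofs of main theorems}\label{S3}

\subsection{Proof of Theorem \ref{T1}}

\noindent\emph{Step 1. The implication $(ii)\Rightarrow(i)$.}

Put $A_F:=A+BF$. By \eqref{ric}, $\int_0^\infty\|e^{tA_F}z\|^2dt\le\langle Pz,z\rangle$. Hence $A_F$ generates an exponentially stable semigroup, and $A_F:Y_1\to Y$ is invertible. For $x=(y,u)\in X$, set
\[
z:=Ay+Bu,\qquad e:=u-Fy,\qquad V(x):=\langle Pz,z\rangle+\gamma\|e\|^2,
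\]
where $0<\gamma\le1$. Since $A_Fy=z-Be$, the quantity $\|z\|^2+\|e\|^2$ is equivalent to $\|x\|_X^2$.

Along $\mathcal S$ we have $z(t)=S(t)z(0)$ and $e'=-Fz$. By \eqref{ric} and density, the hypothesis of Lemma \ref{L1}(ii) holds with
\[
W(x)=-\|z\|^2-2\re\langle Pz,BFz\rangle-\lambda^{-1}\langle PBFz,BFz\rangle-2\gamma\re\langle e,Fz\rangle .
\]
For $\delta\in(0,1)$, consider the auxiliary jump
\[
J_\delta(y,u):=(y,u+\lambda^{-1}v),\qquad v:=Fz-\delta e .
\]
It sends $(z,e)$ to $(z+\lambda^{-1}Bv,\ e+\lambda^{-1}v)$. Therefore
\begin{align*}
W+\lambda(V\circ J_\delta-V)={}&-\|z\|^2-2\delta\re\langle Pz,Be\rangle
+\lambda^{-1}\big(\langle PBv,Bv\rangle-\langle PBFz,BFz\rangle\big)\\
&-2\gamma\delta\|e\|^2+\gamma\lambda^{-1}\|v\|^2\\
\le{}&-\big(\tfrac34-C\gamma\big)\|z\|^2-(2\gamma\delta-C\delta^2)\|e\|^2,
\end{align*}
where $C$ is independent of $\gamma$ and $\delta$. Take $\gamma$ with $C\gamma\le1/4$, and then $\delta<\gamma/C$. The right side is then at most $-c\|x\|_X^2$.

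For $G$ given by \eqref{G}, $Gy$ is the minimizer of $u\mapsto V(y,u)$. So $J(y,u)=(y,Gy)$ satisfies $V\circ J\le V\circ J_\delta$, and hence $\LL V\le-c\|x\|_X^2$. Let $m(t):=\E V(x(t))$. Lemma \ref{L1}(ii) gives
\[
m(t+1)+c\int_t^{t+1}\E\|x(r)\|_X^2dr\le m(t).
\]
The function $m$ is nonincreasing, and $V\le C\|\cdot\|_X^2$. Thus $(1+c')m(t+1)\le m(t)$ for some $c'>0$, and $m$ decays exponentially. By the Markov property and Lemma \ref{L1}(i),
\[
\E\|x(t+1)\|_X^2\le C\int_t^{t+1}\E\|x(r)\|_X^2dr\le Cm(t).
\]
Together with Lemma \ref{L1}(i) on $[0,1]$, this proves \eqref{ms}.

\vskip5pt\noindent\emph{Step 2. If $(i)$ holds, then $\pi$ is onto.}

Start from $(y_0,0)$ with $y_0\in Y_1$. Since $y'=\pi x$, \eqref{ms} gives $y_0=-\pi\int_0^\infty\E x(t)\,dt$. So the range of $\pi$ contains $Y_1$. It also contains $AY_1$. Hence it contains $(A-\beta)Y_1=Y$, for any $\beta$ in the resolvent set of $A$.

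\vskip5pt\noindent\emph{Step 3. The implication $(i)\Rightarrow(ii)$.}

Define $V(x_0):=\E\int_0^\infty\|x(t)\|_X^2dt$. This is a continuous nonnegative quadratic form. Conditioning on the first jump, we get for $h>0$
\[
V(x)=\int_0^he^{-\lambda t}\big(\|\mathcal{S}(t)x\|_X^2+\lambda V(J\mathcal{S}(t)x)\big)dt+e^{-\lambda h}V(\mathcal{S}(h)x).
\]
Consequently,
\begin{equation}\label{der}
\frac{d}{dh}\Big|_{h=0+}V(\mathcal{S}(h)x)=\lambda V(x)-\lambda V(Jx)-\|x\|_X^2 .
\end{equation}
Each $x\in\ker\pi$ is fixed by $\mathcal S$, so \eqref{der} gives $\lambda V(x)\ge\|x\|_X^2$ on $\ker\pi$. By Step 2 and the Lax--Milgram lemma, $V$ has a unique minimizer $\sigma z$ on each fibre $\pi^{-1}(z)$, and $\sigma\in\mathcal{L}(Y;X)$. Writing $\sigma z=(y,u)$, define
\[
\langle Pz,z\rangle:=V(\sigma z),\qquad Fz:=\lambda(Gy-u).
\]
Let $z\in D(A)$ and $x=\sigma z$. By \eqref{inter}, $\langle PS(h)z,S(h)z\rangle\le V(\mathcal{S}(h)x)$, with equality at $h=0$. Hence $2\re\langle PAz,z\rangle$ is at most the right side of \eqref{der}. Moreover, $\pi Jx=z+\lambda^{-1}BFz$, so that
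\[
\lambda V(Jx)\ge\lambda V(x)+2\re\langle Pz,BFz\rangle+\lambda^{-1}\langle PBFz,BFz\rangle .
\]
The left side of \eqref{ric} is therefore at most $-\|x\|_X^2\le-\|\pi\|^{-2}\|z\|^2$. Multiplying $P$ by $\|\pi\|^2$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{T2}}

\noindent\emph{Step 1. The equivalence and the half-line.}

We saw above that \eqref{ric} makes $A+BF$ exponentially stable. Conversely, let $F$ be stabilizing, and define $P_F$ by $\langle P_Fz,z\rangle:=\int_0^\infty\|e^{t(A+BF)}z\|^2dt$. Then $2\re\langle P_F(A+BF)z,z\rangle=-\|z\|^2$ on $D(A)$, so \eqref{ric} holds with $P=2P_F$ for all large $\lambda$.

If \eqref{ric} holds for $\lambda$, it holds for all larger rates. After doubling $P$, it also holds for slightly smaller ones. So the admissible rates form an open half-line.

\vskip5pt\noindent\emph{Step 2. The value of $\lambda_c$.}

Take $u_0=0$ and restrict \eqref{ms} to the event $t_1>t$. This gives $e^{-\lambda t}\|S(t)\|_{\mathcal{L}(Y_1)}^2\le Ce^{-\alpha t}$. The growth bounds on $Y$ and $Y_1$ agree, so $\lambda>2\omega_0$.

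Suppose that $B$ is onto and $\lambda>\max\{2\omega_0,0\}$. Choose $F$ with $BF=-\lambda I$. The left side of \eqref{ric} becomes $2\re\langle P(A-\lambda/2)z,z\rangle$. It equals $-\|z\|^2$ for the operator $P$ given by $\langle Pz,z\rangle=\int_0^\infty e^{-\lambda t}\|S(t)z\|^2dt$.

Finally, suppose that $S(\cdot)$ is a contraction semigroup, and let $\lambda>0$. Take $F=-\varepsilon B^*$, with $\varepsilon>0$ and $\varepsilon\|B\|^2\le\lambda$. This law is stabilizing by Lemma \ref{L2}. For $P=P_F+rI$, the left side of \eqref{ric} is at most
\[
-\|z\|^2+\big(\lambda^{-1}\varepsilon^2\|B^*P_FB\|-r\varepsilon\big)\|B^*z\|^2 .
\]
So \eqref{ric} holds for large $r$. \qed

\subsection{Proof of Theorem \ref{T3}}

We recall two facts. First, let $A$ be m-dissipative, $b\in Y$ and $\eta(0)\in D(A)$. By \cite[Theorem 3.1]{Bre}, the solution of $\eta'\in A\eta+b$ is Lipschitz and stays in $D(A)$. Its right derivative exists at every $t$, it is the element of least norm in $A\eta(t)+b$, and its norm is nonincreasing. Second, if $\phi$ is convex and $g=\nabla\phi$ is $\ell$-Lipschitz, then by \cite[Theorem 18.15]{BC}
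\begin{equation}\label{coco}
\|g(w)-g(w_0)\|^2\le2\ell\big(\phi(w)-\phi(w_0)-\langle g(w_0),w-w_0\rangle\big).
\end{equation}

\noindent\emph{Step 1. The change of speed over one gap.}

Put $Z_k:=\|y'(t_k)\|^2$, and condition on $t_1,\dots,t_k$. Let $\eta(t)$, $t\ge0$, be the solution that starts from $y(t_k)$ with the input frozen at $u_k=-g(B^*y(t_k))$. It does not depend on the next gap $\tau$, and $y(t_k+t)=\eta(t)$ for $t\le\tau$. Set
\begin{gather*}
w(t):=B^*\eta(t),\qquad e(t):=g(w(t))-g(w(0)),\\
D(t):=\phi(w(t))-\phi(w(0))-\langle g(w(0)),w(t)-w(0)\rangle .
\end{gather*}
The function $D$ is nonnegative and locally Lipschitz, $D(0)=0$, and $D'=\langle Be,\eta'\rangle$ almost everywhere. In particular, $|D'(t)|\le\kappa Z_kt$. By \eqref{coco}, $\|Be\|^2\le2\kappa D$.

The new input is $u_{k+1}=u_k-e(\tau)$, so $\eta'(\tau)-Be(\tau)\in A\eta(\tau)+Bu_{k+1}$. By minimality of the right derivative, almost surely,
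\begin{equation}\label{step}
Z_{k+1}\le\|\eta'(\tau)-Be(\tau)\|^2\le Z_k-2D'(\tau)+2\kappa D(\tau).
\end{equation}

\noindent\emph{Step 2. Averaging over the gap.}

Write the density of $\mu$ as $f=e^{-\lambda t}\psi$, with $\psi$ nonincreasing. For $r>0$, the set $\{\psi>r\}$ is an interval with endpoints $0$ and $b_r\in[0,\infty]$. Fubini's theorem gives
\[
\int_0^\infty(D'-\lambda D)f\,dt=\int_0^\infty\!\!\int_0^{b_r}(e^{-\lambda t}D)'\,dt\,dr=\int_0^\infty e^{-\lambda b_r}D(b_r)\,dr\ge0,
\]
where the last integrand is $0$ if $b_r=\infty$. Writing $\E_k$ for the conditional expectation, we deduce from \eqref{step} that
\[
\E_kZ_{k+1}\le Z_k-2(\lambda-\kappa)\int_0^\infty Df\,dt .
\]
The monotonicity of $\psi$ also gives
\begin{equation}\label{tail}
\mu((t,\infty))\le\lambda^{-1}f(t),\qquad\text{and hence}\qquad\mu((t,\infty))\le e^{-\lambda t}.
\end{equation}
With \eqref{coco}, this yields $\E_k\int_0^\tau\|e\|^2dt\le2\ell\lambda^{-1}\int_0^\infty Df\,dt$. Therefore
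\[
\E_kZ_{k+1}+\frac{\lambda(\lambda-\kappa)}{\ell}\,\E_k\int_{t_k}^{t_{k+1}}\|u+g(B^*y)\|^2dt\le Z_k .
\]
So $(Z_k)$ is a nonnegative supermartingale, and summation over $k$ gives \eqref{err}. Also, $\sup_t\|y'(t)\|^2=\sup_kZ_k$, which is finite almost surely. This proves (i).

\vskip5pt\noindent\emph{Step 3. Proof of $(ii)$.}

Take $Y=L^2(\R)$, $S(t)\varphi=\varphi(\cdot+t)$, a scalar control, and $Bu=\sqrt\kappa\,u\,b_\varepsilon$. Here $b_\varepsilon\ge0$ is a unit vector supported in $(-\varepsilon,\varepsilon)$. Let $y_0=\varphi\in C_c^\infty(0,\infty)$ be real-valued. For small $\varepsilon$ we have $u_0=0$, so $y(t)=S(t)\varphi$ until $t_1$. With $w(t)=B^*S(t)\varphi$, we obtain the identity
\[
\|y'(t_1)\|^2-\|y'(0)\|^2=\kappa w(t_1)^2-(w^2)'(t_1).
\]
As $\varepsilon\to0$, the function $w/(\sqrt\kappa\int b_\varepsilon)$ tends to $\varphi$, uniformly together with its derivative. The hypothesis thus implies
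\[
\int\big(\kappa\varphi^2-(\varphi^2)'\big)d\mu\le0 .
\]
Every nonnegative $\theta\in C_c^\infty(0,\infty)$ is a $C^1$-limit of squares $\chi^2(\theta+\varepsilon)$, where $\chi\in C_c^\infty(0,\infty)$ equals $1$ on the support of $\theta$. Hence $\mu'+\kappa\mu\le0$ in the sense of distributions on $(0,\infty)$. This means that $e^{\kappa t}\mu$ is a nonincreasing function, that is, $\mu\in\mathcal D_\kappa$. \qed

\subsection{Proof of Theorem \ref{T4}}

Throughout, $K=BB^*$, $z=Ay+Bu$ and $e=u+B^*y$. We may assume that $B\neq0$, or else apply Theorem \ref{T3} with any $\kappa\in(0,\lambda)$. By \eqref{err},
\begin{equation}\label{e}
\E\int_0^\infty\|e(t)\|^2dt\le C\|y_0\|_{Y_1}^2 .
\end{equation}

\noindent\emph{Step 1. Proof of $(i)$.}

We have $y'=(A-K)y+Be$, and $A-K$ is exponentially stable by Lemma \ref{L2}. So $\|y\|_{L^2}\le C(\|y_0\|+\|e\|_{L^2})$ on each path, and $y(t)\to0$ whenever $e\in L^2$. Since $u=e-B^*y$, (i) follows from \eqref{e}.

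The resolvent of $A-K$ is bounded on $i\R$ in this case. Thus \eqref{H} is indeed weaker than \textbf{(CC)}-stabilizability.

\vskip5pt\noindent\emph{Step 2. The mean dynamics under \eqref{H}.}

Now $J(y,u)=(y,-B^*y)$, so $(J-I)x=(0,-e)$. Put
\[
V(x):=\|z\|^2+\lambda\|e\|^2 .
\]
Dissipativity gives $\|B^*y\|^2\le\|(A-K)y\|\,\|y\|$. Combining this with \eqref{H} at $s=0$, we get $\|y\|\le C\|(A-K)y\|=C\|z-Be\|$. Hence $V$ is equivalent to $\|\cdot\|_X^2$.

Let $\bar x=(\bar y,\bar u)=\mathcal{T}(\cdot)x_0$ for an arbitrary $x_0\in X$, and define $\bar z,\bar e$ accordingly. Then
\[
\bar y'=A\bar y+B\bar u,\qquad \bar u'=-\lambda\bar e .
\]
If $x_0\in D(\mathcal{A}_0)$, we may differentiate again, to get $\bar z'=A\bar z-\lambda B\bar e$ and $\bar e'=B^*\bar z-\lambda\bar e$. The cross terms cancel in the derivative of $V(\bar x)$. By density, for all $x_0\in X$,
\begin{equation}\label{mean}
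V(\bar x(t))+2\lambda^2\int_0^t\|\bar e\|^2dr\le V(x_0),
\end{equation}
with equality if $A$ is skew-adjoint. In particular, $\mathcal T$ is bounded. We claim that
\begin{equation}\label{meancost}
\int_0^\infty\big(\|\bar y\|^2+\|\bar u\|^2\big)dt\le C\|x_0\|_X^2 .
\end{equation}

For $R>1$, choose $\chi\in C_c^\infty(0,R+1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,R]$, and with $\chi',\chi''$ bounded independently of $R$. Let $\mathsf{y},\mathsf{u},\mathsf{e},\mathsf{r}_1,\mathsf{r}_2$ be the Fourier transforms in time of $\chi\bar y$, $\chi\bar u$, $\chi\bar e$, $\chi'\bar y$ and $\chi'\bar u$. They satisfy
\[
(is-A)\mathsf{y}=B\mathsf{u}+\mathsf{r}_1,\qquad is\,\mathsf{u}=-\lambda\mathsf{e}+\mathsf{r}_2,\qquad \mathsf{u}=\mathsf{e}-B^*\mathsf{y}.
\]
Since $\re\langle(is-A)\mathsf{y},\mathsf{y}\rangle\ge0$, the first and third equations give
\[
\|B^*\mathsf{y}\|^2\le\|\mathsf{e}\|^2+2\|\mathsf{r}_1\|\|\mathsf{y}\| .
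\]
The second and third give
\[
(1+|s|)\|\mathsf{u}\|\le(1+\lambda)\|\mathsf{e}\|+\|B^*\mathsf{y}\|+\|\mathsf{r}_2\| .
\]
We insert these bounds into \eqref{H} and absorb $\|\mathsf y\|$ by Young's inequality. This yields
\[
\|\mathsf{y}\|\le C\big(\|\mathsf{e}\|+(1+|s|)\|\mathsf{r}_1\|+\|\mathsf{r}_2\|\big).
\]
By \eqref{mean}, the norms of $\chi\bar e$ and $\chi'\bar u$ in $L^2$, and that of $\chi'\bar y$ in $H^1(\R;Y)$, are at most $C\|x_0\|_X$, uniformly in $R$. Plancherel's theorem, the limit $R\to\infty$ and the identity $\bar u=\bar e-B^*\bar y$ prove \eqref{meancost}.

If $x_0\in D(\mathcal{A}_0)$, then $\bar x'$ is also an orbit of $\mathcal T$, and its first component is $\bar z$. So $\bar z\in L^2$ by \eqref{meancost}. The nonincreasing function $V(\bar x(t))$ is then integrable, and it tends to $0$. By density,
\begin{equation}\label{strong}
\mathcal{T}(t)x_0\to0\quad\text{for every }x_0\in X .
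\end{equation}

\noindent\emph{Step 3. Proof of $(ii)$.}

Let $x_0=(y_0,-B^*y_0)$. Apply \eqref{ito} with $Q$ the inclusion of $X$ in $Y\times U$, and integrate in $t$. By \eqref{meancost},
\[
\E\int_0^\infty\big(\|y\|^2+\|u\|^2\big)dt\le C\|x_0\|_X^2+C\lambda\,\E\int_0^\infty\|e\|^2dt .
\]
Together with \eqref{e}, this is \eqref{cost}. Next, apply \eqref{ito} with $Q=I$. By \eqref{strong}, \eqref{e} and dominated convergence, $\E\|x(t)\|_X^2\to0$.

Along $\mathcal S$, the norm $\|z\|$ is nonincreasing and $e'=B^*z$. The jump sends $(z,e)$ to $(z-Be,0)$. So we may take
\begin{align*}
\LL V&=2\lambda\re\langle Be,z\rangle+\lambda\big(\|z-Be\|^2-\|z\|^2-\lambda\|e\|^2\big)\\
&=\lambda\|Be\|^2-\lambda^2\|e\|^2\le0 .
\end{align*}
Thus $V(x(t))$ is a nonnegative right-continuous supermartingale whose mean tends to $0$. It tends to $0$ almost surely.

Suppose now that $A$ is skew-adjoint. Equality in \eqref{mean}, together with \eqref{strong} and $\bar e=\E e$, gives
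\[
V(x_0)=2\lambda^2\int_0^\infty\|\bar e\|^2dt\le2\lambda^2\,\E\int_0^\infty\|e\|^2dt .
\]
Lemma \ref{L1}(ii), applied to the form $\|u\|^2$, gives
\[
\E\int_0^\infty\|u\|^2dt\le\lambda^{-1}\|u_0\|^2+\E\int_0^\infty\|B^*y\|^2dt .
\]
Finally, $\|y(t)\|\ge(1-t\|K\|)\|y_0\|$ for $t<t_1$, so $\|y_0\|^2\le C\,\E\int_0^\infty\|y\|^2dt$. These three estimates prove the lower bound in \eqref{two}.

\vskip5pt\noindent\emph{Step 4. Boundedness in $Y$ under the assumptions of $(iii)$.}

Let $y^\flat(t)$ denote the last observed state. The pair $(y,y^\flat)$ is a process on $Y\times Y$ of the type considered in Lemma \ref{L1}. Its flow is $y'=Ay-Ky^\flat$ with $y^\flat$ constant, and its jump replaces $y^\flat$ by $y$. We claim that, for large $\lambda$ and all initial pairs,
\begin{equation}\label{bdd}
\sup_{t\ge0}\E\|y(t)\|^2\le C_\lambda\Theta,\qquad\Theta:=\|y(0)\|^2+\|y^\flat(0)\|^2 .
\end{equation}
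In this step $\lambda\ge1$, the constant $C_\lambda$ may depend on $\lambda$, and $C$ does not.

Let $\Lambda:=I+|A|$, let $\Gamma$ be the bounded extension of $K\Lambda-\Lambda K$, and put $R:=\Lambda^{-1}\Gamma$. Then $\Lambda^{-1}K=(K+R)\Lambda^{-1}$. The operator $R^*=-\Gamma\Lambda^{-1}$ maps $Y$ into $Y_1$, so $\|Rw\|\le C\|\Lambda^{-1}w\|$ for all $w\in Y$. Set
\[
p:=\Lambda^{-1}y,\qquad p^\flat:=\Lambda^{-1}y^\flat,\qquad d:=p-p^\flat,\qquad\zeta:=Ap-(K+R)p^\flat .
\]
Between jumps, $p'=d'=\zeta$ and $\|\zeta\|$ is constant. A jump sends $(\zeta,d)$ to $(\zeta-(K+R)d,0)$. Moreover, $\|\Lambda^{-1}\zeta\|^2\le C\rho$, where $\rho:=\|p\|^2+\|p^\flat\|^2$. Hence
\begin{align*}
\LL\big(\|\zeta\|^2+\lambda\|B^*d\|^2\big)&=-\lambda^2\|B^*d\|^2-2\lambda\re\langle\Lambda^{-1}\zeta,\Gamma d\rangle+\lambda\|(K+R)d\|^2\\
&\le-\lambda^2\|B^*d\|^2+C\lambda\rho,\\
\LL\|\Lambda^{-1}d\|^2&=2\re\langle\Lambda^{-1}d,\Lambda^{-1}\zeta\rangle-\lambda\|\Lambda^{-1}d\|^2\le-\tfrac\lambda2\|\Lambda^{-1}d\|^2+C\lambda^{-1}\rho,\\
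\LL\|p^\flat\|^2&=\lambda\big(\|p\|^2-\|p^\flat\|^2\big).
\end{align*}
Let $\mathcal I:=\E\int_0^t\|p\|^2dr$, which is finite by Lemma \ref{L1}(i). The third line gives
\[
\E\int_0^t\rho\,dr\le2\mathcal I+\Theta,\qquad \E\|p^\flat(t)\|^2\le\Theta+\lambda\mathcal I .
\]
The first two lines then give $\E\|\zeta(t)\|^2\le C_\lambda(\Theta+\mathcal I)$ and
\begin{equation}\label{small}
\E\int_0^t\big(\|B^*d\|^2+\|\Lambda^{-1}d\|^2\big)dr\le C_\lambda\Theta+C\lambda^{-1}\mathcal I .
\end{equation}

On the other hand, $y'=(A-K)y+K(y-y^\flat)$, and $\Lambda^{-1}K(y-y^\flat)=(K+R)d$. The operator $A-K$ is exponentially stable and $D((A-K)^*)=D(\Lambda)$. So $\|\Lambda^{-1}w\|$ is equivalent to $\|(A-K)^{-1}w\|$, and $e^{t(A-K)}$ decays exponentially in this norm as well. Duhamel's formula gives
\[
\E\|p(t)\|^2+\mathcal I\le C\Theta+C\,\E\int_0^t\big(\|B^*d\|^2+\|\Lambda^{-1}d\|^2\big)dr .
\]
For large $\lambda$, this and \eqref{small} imply $\E\|p(t)\|^2+\mathcal I\le C_\lambda\Theta$, uniformly in $t$. Since $\|y\|\le\|p\|+\|\zeta\|+C\|p^\flat\|$, the claim \eqref{bdd} follows.

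\vskip5pt\noindent\emph{Step 5. Proof of $(iii)$.}

Fix a large $\lambda$ and take $y^\flat(0)=y_0$. By \eqref{bdd} and the Markov property,
\[
\E\|y(t)\|^2\le C\,\E\big(\|y(r)\|^2+\|y^\flat(r)\|^2\big)\quad\text{for }r\le t .
\]
Integrate over $r\in(0,t)$. As in Step 3, $\E\int_0^\infty\|y^\flat\|^2dr\le\lambda^{-1}\|y_0\|^2+\E\int_0^\infty\|y\|^2dr$. So \eqref{cost} gives \eqref{rate}.

Suppose that $t^{-1}$ could be replaced by a function $h$ that is integrable at infinity. By \eqref{two} and Lemma \ref{L1}(i) on $Y\times Y$, we would have, for all large $T$,
\[
c\|y_0\|_{Y_1}^2\le C(T)\|y_0\|^2+C\|y_0\|_{Y_1}^2\int_T^\infty h(t)\,dt .
\]
Taking $T$ large enough shows that $A$ is bounded. \qed

\subsection{Proof of Theorem \ref{T5}}

Here $A=i\partial_x^2$ and $B=-iI$. With $\omega:=\xi^2$, the Fourier transform in $x$ gives
\begin{equation}\label{four}
e^{i\omega t_n}\hat y(t_n)=\hat y_0-\sum_{k<n}\frac{e^{i\omega t_{k+1}}-e^{i\omega t_k}}{\omega}\,\hat u_k .
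\end{equation}

\noindent\emph{Step 1. Proof of $(i)$ and $(ii)$.}

Fix $n$ and $\varepsilon>0$. By Dirichlet's theorem on simultaneous approximation, there is a nonempty open set of frequencies $\xi$ on which $\omega\ge1$ and $|e^{i\omega t_k}-1|<\varepsilon$ for all $k\le n$. If $\hat y_0$ is supported in this set, then \eqref{four} gives
\[
\|y(t_n)\|_{Y_1}\ge\|y_0\|_{Y_1}-2\sqrt2\,\varepsilon\sum_{k<n}\|u_k\|\ge(1-C_n\varepsilon)\|y_0\|_{Y_1}.
\]
The constant $C_n$ is independent of $\varepsilon$. This proves (i).

For (ii), take $u_0=0$. Integrating the held input on each gap gives
\[
\|Ay(t)\|\ge\|Ay_0\|-2\sum_{t_k\le t}\|u_k\| .
\]
If $G\in\mathcal{L}(Y;U)$, then Lemma \ref{L1}(i) applies on $Y\times U$. It shows that the last sum has second moment at most $C(t)\|y_0\|^2$. Let $\|y_0\|/\|Ay_0\|\to0$. We find that, for every $t$, the supremum of $\E\|y(t)\|_{Y_1}^2/\|y_0\|_{Y_1}^2$ is at least $1$. This contradicts \eqref{ms}.

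\vskip5pt\noindent\emph{Step 2. Proof of $(iii)$.}

For the sampled damping, $|\hat y(t_n)|=|\hat y_0|\prod_{k<n}|m(\omega,t_{k+1}-t_k)|$, where
\[
m(\omega,\tau):=1-\kappa\int_0^\tau e^{i\omega t}dt=\Big(1+\frac{\kappa}{i\omega}\Big)\big(1-q(\omega)e^{i\omega\tau}\big),\qquad q(\omega):=\frac{\kappa}{\kappa+i\omega}.
\]
Thus, for $\omega>0$,
\[
\log|m(\omega,\tau)|=\frac12\log\Big(1+\frac{\kappa^2}{\omega^2}\Big)-\re\sum_{j\ge1}\frac{q(\omega)^j}{j}e^{ij\omega\tau}.
\]
Fix a real $\psi\in C_c^\infty(1,2)$ with $\int\psi^2=1$. For $\Omega\ge2\kappa$, let $\nu(\omega):=\Omega^{-1}\psi(\omega/\Omega)^2$. On the support of $\nu$, the first term above is at least $\kappa^2/(16\Omega^2)$. Also,
\[
\|(\nu q^j)''\|_{L^1}\le Cj^2\Omega^{-2}(\kappa/\Omega)^j,
\]
with $C$ depending only on $\psi$. Two integrations by parts in each term of the series give, for all $\tau\ge\tau_*$,
\[
\int\nu(\omega)\log|m(\omega,\tau)|\,d\omega\ge\frac{\kappa^2}{16\Omega^2}-\frac{C\kappa}{\tau_*^2\Omega^3}=:c .
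\]
Fix $\Omega$ so large that $c>0$. Define $\hat y_0(\xi):=(2\xi/\Omega)^{1/2}\psi(\xi^2/\Omega)$ for $\xi>0$, and $\hat y_0(\xi):=0$ otherwise. Then $y_0$ is a Schwartz function of norm $1$. By Jensen's inequality,
\[
\log\|y(t_n)\|^2=\log\int\nu(\omega)\prod_{k<n}|m(\omega,t_{k+1}-t_k)|^2d\omega\ge2cn .
\]

\noindent\emph{Step 3. Proof of $(iv)$.}

If $\tau$ is exponential with rate $\lambda$, then
\begin{equation}\label{mom}
\E\int_0^\tau e^{i\omega t}dt=\frac1{\lambda-i\omega},\qquad\E\Big|\int_0^\tau e^{i\omega t}dt\Big|^2=\frac2{\lambda^2+\omega^2}.
\end{equation}
Hence $\E|m(\omega,\tau)|^2=1-2\kappa(\lambda-\kappa)/(\lambda^2+\omega^2)$, which is at least $1$ if $\lambda\le\kappa$. By independence of the gaps, $\E\|y(t_n)\|^2\ge\|y_0\|^2$ for all $n$. Therefore
\[
\E\int_0^\infty\|u\|^2dt=\kappa^2\lambda^{-1}\sum_{n\geq0}\E\|y(t_n)\|^2=\infty .
\]
This proves (iv). \qed

\section{Applications}\label{S4}

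\noindent\textbf{Example 1.} \emph{(The Schr\"odinger equation on the line.)}
By Theorem \ref{T2}, the equation \eqref{schr} is \textbf{(RC)}$_\lambda$-stabilizable for every $\lambda>0$. The mechanism is visible for the law $Bu_k=-\frac12(A+\lambda)y(t_k)$. Over a gap $\tau$, a Fourier mode on which $A$ acts as $i\omega$ is multiplied by
\[
1-\tfrac12(\lambda-i\omega)\int_0^\tau e^{i\omega t}dt .
\]
By \eqref{mom}, this factor has second moment $1/2$ at every frequency. Hence $\E\|y(t_n)\|_{Y_1}^2=2^{-n}\|y_0\|_{Y_1}^2$.

\vskip8pt
\noindent\textbf{Example 2.} \emph{(Waves with localized sampled damping.)}
Let $\mathcal{M}$ be a smooth, compact, connected Riemannian manifold without boundary, and let $L:=1-\Delta$. Let $0\le a\in L^\infty(\mathcal{M})$ be bounded below by a positive constant on a nonempty open set $O$. Consider
\begin{equation}\label{wave}
\partial_t^2w(x,t)+Lw(x,t)+a(x)\,\partial_tw(x,t_k)=0,\qquad t\in[t_k,t_{k+1}),
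\end{equation}
with initial data $(w_0,w_1)\in H^2\times H^1$ and energy $\mathcal{E}(t):=\|w(t)\|_{H^1}^2+\|\partial_tw(t)\|_{L^2}^2$. This is \eqref{damp} with $g=I$ and
\[
Y=H^1\times L^2,\qquad U=L^2,\qquad A(w,v)=(v,-Lw),\qquad Bu=(0,\sqrt a\,u).
\]

\begin{theorem}\label{W1}
Take a Poisson clock of rate $\lambda>\|a\|_{L^\infty}$.
\begin{enumerate}
\item[(i)] Suppose that the Schr\"odinger group $e^{itL}$ is exactly observable from $O$ in some time. Then $\mathcal{E}(t)\to0$ almost surely, and
\[
c\|(w_0,w_1)\|_{H^2\times H^1}^2\le\E\int_0^\infty\mathcal{E}(t)\,dt\le C\|(w_0,w_1)\|_{H^2\times H^1}^2 .
\]
\item[(ii)] Suppose that $a$ is smooth and every geodesic meets $O$. Then, for all sufficiently large $\lambda$,
\[
\E\,\mathcal{E}(t)\le Ct^{-1}\|(w_0,w_1)\|_{H^2\times H^1}^2,
\]
and the exponent of $t$ is optimal.
\end{enumerate}
\end{theorem}

The hypothesis of (i) holds for every nonempty open subset of the standard flat torus \cite{AM} or of a compact surface of negative curvature \cite{DJN}. In these cases, the lack of geometric control adds nothing to the one derivative lost by sampling.

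\begin{proof}
(i) Observability implies the resolvent estimate \cite[Theorem 5.1]{Mil}
\[
\|v\|_{L^2}\le C\|(L-r)v\|_{L^2}+C\|v\|_{L^2(O)}\quad\text{for all }r\in\R,\ v\in H^2 .
\]
We deduce \eqref{H} from it. Fix $s\in\R$ and $\varphi\in D(A)$. Let $\Pi$ be the spectral projection of $-iA$ onto $[s-\frac12,s+\frac12]$, and write $\Pi\varphi=(w,v)$. The spectrum of $-iA$ avoids $(-1,1)$, so the part of it in this interval has only one sign. Hence $v=\pm iL^{1/2}w$ and $\|\Pi\varphi\|=\sqrt2\,\|v\|_{L^2}$. By the spectral theorem,
\[
\|(I-\Pi)\varphi\|\le2\|(is-A)\varphi\|,\qquad\|(L-s^2)v\|_{L^2}\le(2|s|+1)\|(is-A)\varphi\| .
\]
Also, $\|v\|_{L^2(O)}\le C\|B^*\Pi\varphi\|\le C\|B^*\varphi\|+C\|(I-\Pi)\varphi\|$. These estimates, with $r=s^2$, give \eqref{H}. Theorem \ref{T4}(ii) now applies.

(ii) Under the geometric control condition, the continuously damped equation is exponentially stable \cite{RaT}. We have $|A|=\operatorname{diag}(L^{1/2},L^{1/2})$ and $K=\operatorname{diag}(0,a)$. The commutator of $a$ with $L^{1/2}$ is a pseudodifferential operator of order $0$, so it is bounded on $L^2$ and on $H^1$. Theorem \ref{T4}(iii) applies.
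\end{proof}

\noindent\textbf{Example 3.} \emph{(Saturated damping.)}
Keep the setting of Example 2, with real-valued functions. Let $\operatorname{sat}(r):=\max\{-1,\min\{r,1\}\}$, and consider
\begin{equation}\label{sat}
\partial_t^2w(t)+Lw(t)+\sqrt a\,\operatorname{sat}\big(\sqrt a\,\partial_tw(t_k)\big)=0,\qquad t\in[t_k,t_{k+1}).
\end{equation}

\begin{theorem}
Let $O$ be any nonempty open set. Take a renewal clock with law in $\mathcal{D}_\lambda$, where $\lambda>\|a\|_{L^\infty}$. For each initial datum in $H^2\times H^1$, the energy of the solution of \eqref{sat} tends to $0$ almost surely.
\end{theorem}

\begin{proof}
The map $g=\operatorname{sat}$ is the $1$-Lipschitz gradient of a convex function on $L^2$. By Theorem \ref{T3}, almost surely, $y'$ is bounded and $e:=u+g(B^*y)$ belongs to $L^2(0,\infty;U)$. Fix such a path. Since $g$ is bounded in $L^2$, the function $Ay=y'-Bu$ is bounded. So the trajectory lies in a closed ball $\mathcal K$ of $Y_1$, which is compact in $Y$.

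Let $\mathcal{R}(\cdot)$ be the contraction semigroup of the continuous closed loop $y'=Ay-Bg(B^*y)$. For the same reason, its orbits that start in $Y_1$ are precompact. They tend to $0$ by LaSalle's principle. Indeed, an orbit of constant energy satisfies $\sqrt a\,\partial_tw=0$. It is therefore a free wave whose velocity vanishes on $O$ at all positive times. Expansion in eigenfunctions and elliptic unique continuation show that it is zero.

Since the maps $\mathcal R(t)$ are contractions, their convergence to $0$ is uniform on $\mathcal K$. Given $\varepsilon>0$, choose $T$ such that $\|\mathcal{R}(T)x\|\le\varepsilon$ for all $x\in\mathcal K$. The sampled solution satisfies $y'=Ay-Bg(B^*y)+Be$, so
\[
\|y(t+T)\|\le\|\mathcal{R}(T)y(t)\|+\int_t^{t+T}\|Be\|\,dr\le\varepsilon+\|B\|\sqrt T\,\|e\|_{L^2(t,\infty;U)} .
\]
Let $t\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\end{document}
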